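# Optimal Trace Error Bounds for the Robust Edge-Based SDP Relaxation of Sensor Network Localization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pong and Tseng showed that, at the analytic center of their robust edge-based semidefinite programming (ESDP) relaxation, the squared position error of a sensor is at most $2|\mathcal A^s|+m$ times its individual trace. Here $m$ counts the sensors and $|\mathcal A^s|$ the edges between them. We determine how far this factor can be lowered, in the worst case over anchors, distances and noise tolerances. For the analytic center on a connected sensor graph, the exact factor at sensor $i$ is $(2|\mathcal A^s|+m)/(1+\deg i)$. When the solution may be chosen freely, we characterize all attainable vectors of factors, for every sensor graph and every dimension $d\ge2$, by one inequality for each subtree of maximum degree at most $d+2$. The best common factor is of the order of the size of the largest such subtree. In the plane it equals $m$ exactly when the graph has a Hamiltonian path. On the line, by contrast, the factor 1 is always attainable. Finally, we give planar unit-disk networks with exact distances in which, for small tolerances, every solution assigns trace $O(1/m)$ to a sensor that may be misplaced by a seventh of the radio range.

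**Key words.** Sensor network localization, semidefinite programming relaxation, individual trace, error bound, analytic center, bounded-degree tree.

## 1 Introduction

In sensor network localization, the positions in $\mathbb R^d$ of $m$ sensors are to be recovered from the known positions $x_{m+1},\dots,x_n$ of some anchors and from measured distances $d_{ij}>0$, $(i,j)\in\mathcal A$. The data often determine only some of the sensors. A method should therefore report, along with each position, how far that position can be trusted.

Semidefinite programming (SDP) relaxations come with such a report. Their variable is
$$Z=\begin{pmatrix}Y&X^T\\X&I_d\end{pmatrix},\qquad X=(x_1\ \cdots\ x_m),\quad Y=(y_{ij}),$$
and Biswas and Ye [1] proposed judging sensor $i$ by its *individual trace* $\mathrm{tr}_i(Z):=y_{ii}-\|x_i\|^2$.

Let $\mathcal A^s$ be the set of edges joining two sensors, and call $G:=(\{1,\dots,m\},\mathcal A^s)$ the *sensor graph*. Put $c_{ij}(Z):=y_{ij}-x_i^Tx_j$. The feasible set $\mathcal F$ of the edge-based (ESDP) relaxation of Wang, Zheng, Ye and Boyd [16] is given by
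$$\mathrm{tr}_i(Z)\ge0\quad\forall i\le m,\qquad M_{ij}(Z):=\begin{pmatrix}\mathrm{tr}_i(Z)&c_{ij}(Z)\\c_{ij}(Z)&\mathrm{tr}_j(Z)\end{pmatrix}\succeq0\quad\forall(i,j)\in\mathcal A^s,$$
with the unused entries of $Y$ set to zero. The squared length of an edge is replaced by the affine function
$$\ell_{ij}(Z):=\|x_i-x_j\|^2+\mathrm{tr}_i(Z)+\mathrm{tr}_j(Z)-2c_{ij}(Z),\tag{1}$$
where $\mathrm{tr}_j=c_{ij}=0$ if $j$ is an anchor. Given noise tolerances $\rho_{ij}>0$, the robust ESDP relaxation of Pong and Tseng [12] has the solution set
$$\mathcal S:=\{Z\in\mathcal F:\ |\ell_{ij}(Z)-d_{ij}^2|\le\rho_{ij}\ \ \forall(i,j)\in\mathcal A\}.$$

We call a configuration $P=(p_1,\dots,p_m)$ *consistent* if $\big|\|p_i-p_j\|^2-d_{ij}^2\big|<\rho_{ij}$ on every edge, where $p_j=x_j$ for anchors. These are the configurations that could be the true one under the noise hypothesis of [12]. An *instance* is a choice of anchors, edges, distances and tolerances that has a consistent configuration and in which every sensor is joined by a path to an anchor. For an instance, $\mathcal S$ is compact and convex, and it contains a point with all traces positive [12, Section 5]. Its *analytic center* is the maximizer over $\mathcal S$ of
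$$\Phi(Z):=\prod_{(i,j)\in\mathcal A^s}\det M_{ij}(Z)\ \prod_{i=1}^m\mathrm{tr}_i(Z).$$

We say that $Z\in\mathcal S$ *certifies* $C\in(0,\infty)^m$ if
$$\|x_i-p_i\|^2\le C_i\,\mathrm{tr}_i(Z)\quad\text{for all } i\le m\text{ and all consistent }P.\tag{2}$$
We say that $C$ is *attainable on $G$* if every instance in $\mathbb R^d$ with sensor graph $G$ has a solution that certifies $C$.

Most results on individual traces concern whether they vanish. So and Ye [13] related zero traces to unique localizability, and Tseng [15] treated individual sensors. Trace tests were later established for ESDP [12, 16], for a sparse sum-of-squares relaxation [7], and for ESDP with lower bound constraints [11]. Error bounds of other kinds are known for random geometric graphs [9] and for a single sensor with interval noise [2]. The result closest to ours is [12, Theorem 4(b)], by which the analytic center certifies the common factor
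$$\nu:=2|\mathcal A^s|+m.$$
We know of no smaller factor in the literature, and of no lower bound showing that the factor must grow with the network.

Our main result identifies all attainable vectors. For $c>0$ let
$$w_k(c):=\begin{cases}1/c&\text{if }k\le d,\\ 1/(c+1)&\text{if }k=d+1,\\ 0&\text{if }k=d+2.\end{cases}$$
We prove that, for $d\ge2$ and any graph $G$, a vector $C$ is attainable on $G$ if and only if it satisfies the *tree condition*
$$\sum_{i\in T}w_{\deg_Ti}(C_i)\le1\quad\text{for every subtree }T\text{ of }G\text{ with maximum degree at most }d+2.\tag{3}$$
Sufficiency is Theorem 2 and necessity is Theorem 3. Thus the best factor depends on the bounded-degree trees in $G$ rather than on its number of edges. It is $m$ on a path and $d+2$ on a large star; see Corollary 1. The hypothesis $d\ge2$ is needed, since the factor 1 is always attainable on the line; see Proposition 1.

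Two further results accompany this characterization. Theorem 1 gives the exact factor of the analytic center on every connected graph, which can be worse than optimal by a multiple of order $m$. The instances behind Theorem 3 use many anchors and widely separated length scales, so Theorem 4 shows that a factor of order $m$ is needed even for unit-disk networks with well separated points and exact distances.

Throughout, $\|\cdot\|$ is the Euclidean norm and $e_1$ is the first coordinate vector. We write $\deg i$ for the degree in $G$, so that $\nu=\sum_i(1+\deg i)$. A subtree need not be induced, and it may be a single vertex. For a configuration $P$, we denote by $Z^P$ the point of $\mathcal F$ with $x_i=p_i$ and all traces zero. It lies in $\mathcal S$ when $P$ is consistent. We often use the following identity from [12, (6) and Lemma 4]: if $Z^\alpha=(1-\alpha)Z+\alpha Z'$, then
$$\mathrm{tr}_i(Z^\alpha)=(1-\alpha)\mathrm{tr}_i(Z)+\alpha\,\mathrm{tr}_i(Z')+\alpha(1-\alpha)\|x_i-x_i'\|^2.\tag{4}$$
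The same holds for $c_{ij}$, with $(x_i-x_i')^T(x_j-x_j')$ in the last term.

## 2 Trace bound for the analytic center: the exact factor

We first find out what the analytic center itself can certify. Part (a) below refines the proof of [12, Theorem 4(b)] by retaining the edge terms discarded there. Arguments of this type for analytic centers go back to Sonnevend [14]. Part (b) shows that no further refinement is possible.

**Theorem 1.** *Let $d\ge1$. For the analytic center $Z$ of an instance and a consistent $P$, let $\kappa_i:=\|x_i-p_i\|^2/\mathrm{tr}_i(Z)$.*

**(a)** *We have*
$$\sum_{i=1}^m\kappa_i+\sum_{(i,j)\in\mathcal A^s}\max\{\kappa_i,\kappa_j\}\le\nu.\tag{5}$$
*In particular, $\kappa_i\le\nu/(1+\deg i)$ for every $i$.*

**(b)** *For every connected graph $G$ and every sensor $i$, the supremum of $\kappa_i$ over the instances with sensor graph $G$ and their consistent configurations is $\nu/(1+\deg i)$.*

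*Proof.* (a) Let $Z^\alpha=(1-\alpha)Z+\alpha Z^P$, and let $E_{ij}$ have columns $p_i-x_i$ and $p_j-x_j$. By (4),
$$\mathrm{tr}_i(Z^\alpha)=(1-\alpha)(1+\alpha\kappa_i)\mathrm{tr}_i(Z),\qquad M_{ij}(Z^\alpha)=(1-\alpha)\big(M_{ij}(Z)+\alpha E_{ij}^TE_{ij}\big).$$
The derivative of $\ln\Phi(Z^\alpha)$ at $\alpha=0$ is nonpositive, so
$$\sum_i\kappa_i+\sum_{(i,j)\in\mathcal A^s}\operatorname{trace}\big(M_{ij}(Z)^{-1}E_{ij}^TE_{ij}\big)\le\nu.$$
For any $M\succ0$, the Cauchy–Schwarz inequality gives $M^{-1}\succeq e_1e_1^T/(e_1^TMe_1)$. Hence the term of the edge $(i,j)$ is at least $\kappa_i$, and by symmetry at least $\kappa_j$. This proves (5).

(b) Fix $R>1$. Put $R_i=1$ and $R_j=R$ for $j\ne i$. For large $L$, let $p_j=jLe_1$, and join sensor $j$ to one anchor at $p_j+R_je_1$. Let all distances be exact for $P$. Take tolerance $1/L$ on the anchor edges and $\sqrt L$ on the edges of $G$.

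For $Z\in\mathcal S$, write $\xi_j=x_j-p_j$ and $s_j=e_1^T\xi_j$. The constraints read
$$\big|\mathrm{tr}_j+\|\xi_j\|^2-2R_js_j\big|\le1/L,$$
$$\big|2(j-k)L(s_j-s_k)+\|\xi_j-\xi_k\|^2+\mathrm{tr}_j+\mathrm{tr}_k-2c_{jk}\big|\le\sqrt L.$$
The first bounds $\xi_j$ and $\mathrm{tr}_j$, and hence $c_{jk}$, independently of $L$. The second then gives $s_j-s_k=O(L^{-1/2})$ on each edge.

Consider a cluster point $(\bar\xi_j,\bar t_j)_j$ of the values $(\xi_j,\mathrm{tr}_j)_j$ at the analytic center, as $L\to\infty$. Since $G$ is connected, the $\bar\xi_j$ have a common first coordinate $s$, and
$$0\le\bar t_j=2R_js-\|\bar\xi_j\|^2\le s(2R_j-s).$$
In particular $s\in[0,2]$. The function $\varphi(s):=\prod_j\big(s(2R_j-s)\big)^{1+\deg j}$ vanishes at $0$ and $2$ and is strictly log-concave in between. Let $s_R$ be its maximizer on $[0,2]$.

The point with $\xi_j=s_Re_1$, $\mathrm{tr}_j=s_R(2R_j-s_R)$ and $c_{jk}=0$ lies in $\mathcal S$ for large $L$, and $\Phi=\varphi(s_R)$ there. Since $\det M_{jk}\le\mathrm{tr}_j\mathrm{tr}_k$, it follows that
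$$\varphi(s_R)\le\prod_j\bar t_j^{\,1+\deg j}\le\varphi(s).$$
Hence $s=s_R$, $\bar t_i=s_R(2-s_R)$ and $\|\bar\xi_i\|=s_R$. Therefore $\kappa_i\to s_R/(2-s_R)$ as $L\to\infty$. Finally, $\varphi'(s_R)=0$ gives
$$\nu\,\frac{2-s_R}{s_R}=1+\deg i+\sum_{j\ne i}(1+\deg j)\frac{2-s_R}{2R-s_R},$$
and the last sum tends to zero as $R\to\infty$. ∎

## 3 Trace bounds for arbitrary solutions: sufficiency of the tree condition

We now allow any point of $\mathcal S$ and show that (3) is sufficient. The proof has two parts. We first construct a solution that serves any set of sensors of total weight at most one. We then show that a minimal obstruction to (2) involves only the sensors of a tree of small degree.

The first lemma combines a mixing step with a weighted log-trace maximization. The optimality argument is the one familiar from the Kiefer–Wolfowitz equivalence theorem [10].

**Lemma 1.** *Fix an instance. Let $I$ and $J$ be disjoint sets of sensors with*
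$$\sum_{i\in I}\frac1{C_i+1}+\sum_{j\in J}\frac1{C_j}\le1,$$
*and let $Z^i\in\mathcal S$ be given for each $i\in I$. Then some $Z\in\mathcal S$ satisfies*
$$\|x_i-x_i^i\|^2\le C_i\mathrm{tr}_i(Z)\quad\forall i\in I,\qquad\|x_j-x_j'\|^2\le C_j\mathrm{tr}_j(Z)\quad\forall j\in J,\ Z'\in\mathcal S.$$

*Proof.* Put $\mu_i=1/(C_i+1)$ and $\mu=\sum_{i\in I}\mu_i$, and let
$$\mathcal K:=\sum_{i\in I}\mu_iZ^i+(1-\mu)\mathcal S\ \subseteq\ \mathcal S.$$
Let $Z\in\mathcal K$ and $i\in I$. Then $Z=\mu_iZ^i+(1-\mu_i)\hat Z$ for some $\hat Z\in\mathcal S$, so (4) gives
$$\|x_i-x_i^i\|^2=(1-\mu_i)^2\|\hat x_i-x_i^i\|^2\le\frac{1-\mu_i}{\mu_i}\mathrm{tr}_i(Z)=C_i\mathrm{tr}_i(Z).$$
This finishes the proof if $J=\emptyset$.

Otherwise $\mu<1$, and by (4) the set $\mathcal K$ contains a point with all traces positive. Let $Z$ maximize $\sum_{j\in J}C_j^{-1}\ln\mathrm{tr}_j$ over $\mathcal K$. The linearization of $\mathrm{tr}_j$ at $Z$ is the affine function
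$$g_j(Z'):=y_{jj}'-2x_j^Tx_j'+\|x_j\|^2=\mathrm{tr}_j(Z')+\|x_j-x_j'\|^2,$$
which is nonnegative on $\mathcal S$. Given $Z'\in\mathcal S$, put $Z''=\sum_{i\in I}\mu_iZ^i+(1-\mu)Z'$. Nonnegativity and first-order optimality yield
$$(1-\mu)\sum_{j\in J}\frac{g_j(Z')}{C_j\mathrm{tr}_j(Z)}\le\sum_{j\in J}\frac{g_j(Z'')}{C_j\mathrm{tr}_j(Z)}\le\sum_{j\in J}\frac1{C_j}\le1-\mu.$$
Thus $\|x_j-x_j'\|^2\le g_j(Z')\le C_j\mathrm{tr}_j(Z)$ for each $j\in J$. ∎

The second lemma is where the trees arise. It uses matchings and reachability in the manner of Dulmage and Mendelsohn [4]. We regard a vector of $(\mathbb R^D)^m$ as having one block for each vertex of $G$.

**Lemma 2.** *Let $a_0,\dots,a_k\in(\mathbb R^D)^m$ have, up to scaling, exactly one linear dependence, and let all its coefficients be nonzero. Suppose that each $a_r$ is assigned either to a vertex $i$, and vanishes outside block $i$, or to an edge $(i,j)$ of $G$, and vanishes outside blocks $i$ and $j$. Suppose that $a_0$ is assigned to a vertex. Let $s_i$ be the number of vectors assigned to vertex $i$. Then $G$ has a subtree $T$ that contains every $i$ with $s_i>0$ and satisfies*
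$$\deg_Ti+s_i\le D+1\qquad\forall i\in T.$$

*Proof.* View the $a_r$ as the rows of a matrix. Rows $1,\dots,k$ are independent, so they form a nonsingular matrix on some set $B$ of $k$ columns. A nonzero term of its determinant matches each of these rows with a different column of $B$ in which the row is nonzero. Say that vertex $i$ *owns* a row if the matched column lies in block $i$. A vertex owns at most $D$ rows. These include all rows assigned to it, except for row 0.

Draw an arc from $i$ to $j$ whenever $i$ owns a row assigned to the edge $(i,j)$. Let $i_0$ be the vertex to which $a_0$ is assigned, and let $V$ be the set of vertices reachable from $i_0$. Suppose that the vertices of $V$ own $k'$ rows in total. Then exactly $k'$ columns of $B$ lie in the blocks of $V$.

These $k'$ rows and row 0 vanish outside the blocks of $V$, so their restrictions to $B$ are dependent. On the other hand, the restrictions of all $k+1$ rows to $B$ have rank $k$. Their only dependence is therefore the given one, which involves every row. Hence $k'=k$, and $V$ contains every $i$ with $s_i>0$.

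Let $T$ be a tree on $V$ formed by arcs directed away from $i_0$. A vertex $i\neq i_0$ has one parent and at most $D-s_i$ children. The root has at most $D-(s_{i_0}-1)$ children. ∎

We can now prove sufficiency, in a form that covers all of $\mathcal S$ and not only the consistent configurations. Besides Lemmas 1 and 2, the proof uses the standard link between minimal infeasible systems and vertices of the Farkas polyhedron [6].

**Theorem 2.** *Let $d\ge1$, and let $C$ satisfy (3). Then every instance with sensor graph $G$ has a $Z\in\mathcal S$ such that*
$$\|x_i-x_i'\|^2\le C_i\mathrm{tr}_i(Z)\qquad\forall i\le m,\ Z'\in\mathcal S.$$
*In particular, $C$ is attainable on $G$.*

*Proof.* Put $u_i=(x_i,y_{ii})\in\mathbb R^{d+1}$ and $u=(u_1,\dots,u_m)$. Let $U_i$ be the projection of $\mathcal S$ onto $u_i$. For $(i,j)\in\mathcal A^s$, let $U_{ij}$ be its projection onto $(u_i,u_j)$. These sets are compact and convex. An off-diagonal entry $y_{ij}$ occurs only in the constraints of its own edge. Hence $u$ comes from a point of $\mathcal S$ if and only if $u_i\in U_i$ for all $i$ and $(u_i,u_j)\in U_{ij}$ for all $(i,j)\in\mathcal A^s$.

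The desired inequality for $i$ and $Z'$ says that $u_i$ lies in the closed convex set
$$Q_i(Z'):=\{u_i:\ \|x_i-x_i'\|^2+C_i\|x_i\|^2\le C_iy_{ii}\}.$$
Suppose that no $u$ meets all these conditions. Replace each of the sets $U_i$, $U_{ij}$, $Q_i(Z')$ by the linear inequalities, in its own variables, that are valid for it. Assign each inequality to the corresponding vertex or edge, and call those coming from a set $Q_i(Z')$ *tests* at $i$. Finitely many of the inequalities confine $u$ to a box. By compactness, some finite subsystem $a_r^Tu\le b_r$ is infeasible.

By Farkas' lemma, the polyhedron
$$\Big\{\lambda\ge0:\ \sum_r\lambda_ra_r=0,\ \sum_r\lambda_rb_r=-1\Big\}$$
is nonempty. Take a vertex $\lambda$, and keep only the inequalities in its support. They are still infeasible. The vectors $(a_r,b_r)$ are now independent, so $\lambda$ is the only dependence among the $a_r$, up to scaling. Since $\mathcal S\neq\emptyset$, at least one of the inequalities is a test. Give it index 0.

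Apply Lemma 2 with $D=d+1$. It gives a subtree $T$ of maximum degree at most $d+2$. Let $I$ be the set of sensors with exactly one remaining test, and $J$ the set with at least two. Both sets lie in $T$, with $\deg_T\le d+1$ on $I$ and $\deg_T\le d$ on $J$. So (3) implies the hypothesis of Lemma 1.

For $i\in I$, choose $Z^i$ so that the test at $i$ comes from $Q_i(Z^i)$. Lemma 1 then gives a point of $\mathcal S$ that satisfies all the remaining inequalities, a contradiction. ∎

## 4 Trace bounds for arbitrary solutions: necessity of the tree condition

In this section we prove the converse for $d\ge2$. Given a tree $T$, we build configurations in each of which one sensor of $T$ is displaced, while every other sensor of $T$ records, by its position, which branch contains the displaced one. A relaxed solution then has essentially one unit of probability to share among the displacements, and (2) forces sensor $i$ to take a share of about $w_{\deg_Ti}(C_i)$ or more.

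The first lemma supplies the anchors, so that we need only specify configurations. Let $\Omega$ be a finite nonempty set of configurations. Call $Z\in\mathcal F$ *compatible* with $\Omega$ if

1. for each sensor $i$, the point $(x_i,y_{ii})$ lies in the convex hull of $\{(p_i,\|p_i\|^2):P\in\Omega\}$;
2. for each $(i,j)\in\mathcal A^s$, the value $\ell_{ij}(Z)$ lies between the minimum and the maximum of $\|p_i-p_j\|^2$ over $P\in\Omega$.

**Lemma 3.** *If $C$ is attainable on $G$, then for each such $\Omega$ there is a compatible $Z$ with*
$$\|x_i-p_i\|^2\le C_i\mathrm{tr}_i(Z)\qquad\forall i\le m,\ P\in\Omega.\tag{6}$$

*Proof.* Consider the edges of $G$ together with all potential anchor edges $e=(i,a)$, $a\in\mathbb R^d$, for which $\ell_e(Z)=y_{ii}-2a^Tx_i+\|a\|^2$. Let $\alpha_e$ and $\beta_e$ be the least and greatest squared length of $e$ over $\Omega$. For $\eta>0$, consider the constraint
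$$\alpha_e-\eta\le\ell_e(Z)\le\beta_e+2\eta.\tag{7}$$

Fix $\eta$ and a finite set of edges that includes $\mathcal A^s$ and an anchor edge at each sensor. Take $d_e^2$ and $\rho_e$ to be the midpoint and half-length of the interval in (7). This defines an instance with sensor graph $G$ in which every $P\in\Omega$ is consistent. Since $C$ is attainable, the points of $\mathcal F$ that satisfy (6) and these constraints form a nonempty compact set.

These compact sets have the finite intersection property. Hence some $Z\in\mathcal F$ satisfies (6), and satisfies (7) for all $e$ and all $\eta>0$. Condition 2 follows. If condition 1 failed at $i$, some linear function would strictly separate $(x_i,y_{ii})$ from the convex hull. After a small perturbation, its coefficient of $y_{ii}$ is nonzero. It is then a multiple of some $\ell_{(i,a)}$ plus a constant, which contradicts (7) for small $\eta$. ∎

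The next lemma produces the possible positions of one sensor. It places $d+2$ points so close to a hyperplane that the spheres through them are much larger than the cluster itself. This requires $d\ge2$.

**Lemma 4.** *Let $d\ge2$, $0<\epsilon<\frac12$, $\Lambda>0$, and $b_0,\dots,b_{d+1}\in\{0,e_1,-e_1\}$. There is a $\Lambda'\ge2$ with the following property. Let $\Gamma$ be a sphere of radius $L$, and let $q_0$ be a point at distance $\eta$ from $\Gamma$, where $0<\eta\le L/\Lambda'$. Then there are points $q_1,\dots,q_{d+1}\in\Gamma$ and a similarity $\Psi$ of ratio $\sigma\le\epsilon\Lambda'\eta$ such that*

**(a)** *$\|\Psi^{-1}(q_k)-b_k\|<\epsilon$ for $k=0,\dots,d+1$;*

**(b)** *for each $k\ge1$, the points $q_j$, $j\ne k$, lie on a sphere of radius greater than $\Lambda\sigma$ that does not pass through $q_k$.*

*In particular, the $q_k$ are distinct and within distance $3\sigma$ of one another.*

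*Proof.* Write $\mathbb R^d=\mathbb R^{d-1}\times\mathbb R$. Choose $z_0,\dots,z_{d+1}\in\mathbb R^{d-1}$ with $\|(z_k,0)-b_k\|<\epsilon/2$, such that any $d$ of them are affinely independent and no $d+1$ lie on a sphere of $\mathbb R^{d-1}$. A generic choice will do. (For $d=2$, the $z_k$ need only be distinct.) For $0<\tau<\epsilon/2$, put $A_0=(z_0,\tau)$ and $A_k=(z_k,0)$ for $k\ge1$.

Fix $k\ge1$. The $d$ points $z_j$, $j\neq0,k$, lie on a unique sphere of $\mathbb R^{d-1}$, with center $z$ and radius $r$, say. The $d+1$ points $A_j$, $j\ne k$, are affinely independent. Their circumsphere has center $(z,t)$ and radius $\sqrt{r^2+t^2}$, where
$$t=\frac{\|z_0-z\|^2-r^2+\tau^2}{2\tau}.$$
It misses $A_k$ because $\|z_k-z\|\ne r$. Its radius tends to infinity as $\tau\to0$ because $\|z_0-z\|\ne r$. Fix $\tau$ so that these radii exceed $\Lambda$ for all $k\ge1$.

The points $A_k$ now satisfy (a) and (b) with $\Psi$ the identity. The circumsphere of affinely independent points depends continuously on them, so both properties survive small perturbations. Hence there is an $R_0$ such that $A_1,\dots,A_{d+1}$ can be moved, keeping (a) and (b), onto any sphere of radius at least $R_0$ that is tangent to $\mathbb R^{d-1}\times\{0\}$ at $(z_0,0)$, from either side. Put
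$$\Lambda':=\max\{2,\ R_0/\tau,\ 1/(\epsilon\tau)\}.$$

Given $\Gamma$ and $q_0$, let $\bar q$ be the point of $\Gamma$ nearest to $q_0$. Let $\Psi$ be a similarity taking $(z_0,0)$ to $\bar q$ and $A_0$ to $q_0$. Its ratio is $\sigma=\eta/\tau\le\epsilon\Lambda'\eta$. Since $q_0-\bar q$ is normal to $\Gamma$, the sphere $\Psi^{-1}(\Gamma)$ is tangent to $\mathbb R^{d-1}\times\{0\}$ at $(z_0,0)$. Its radius is $L\tau/\eta\ge R_0$. Move $A_1,\dots,A_{d+1}$ onto it and apply $\Psi$. ∎

We now join these clusters along the tree and apply Lemma 3.

**Theorem 3.** *Let $d\ge2$. If $C$ is attainable on $G$, then $C$ satisfies (3).*

*Proof.* Let $T$ be a subtree of maximum degree at most $d+2$, rooted at a vertex of degree at most one. Fix $0<\epsilon<\frac12$.

*Step 1: indices.* At each $i\in T$, allocate the indices $0,\dots,d+1$ as follows. Reserve index 0 for the parent, leaving it unused at the root. Give one index to each child. Declare two further indices *free* if $\deg_Ti\le d$, one if $\deg_Ti=d+1$, and none if $\deg_Ti=d+2$. There are enough indices, also at the root, since $d+2\ge4$. Put $b_k=e_1$ for the first free index, $b_k=-e_1$ for the second, and $b_k=0$ for all others.

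Working from the leaves to the root, let $\Lambda_i'$ be the constant given by Lemma 4 for these $b_k$ and for
$$\Lambda_i:=3\max\big(\{1\}\cup\{\Lambda_j':j\text{ is a child of }i\}\big).$$

*Step 2: states.* Working from the root to the leaves, we apply Lemma 4 at each $i\in T$. We call the resulting $d+2$ points the *states* of $i$, and denote the similarity and its ratio by $\Psi_i$ and $\sigma_i$. At the root, use any $\Gamma$ and $q_0$ allowed by the lemma.

Suppose that $i$ has been treated, and let $j$ be a child of $i$. Let $q_{ij}$ be the state of $i$ whose index belongs to $j$. By Lemma 4(b), the other states of $i$ lie on a sphere that misses $q_{ij}$. Call its center $q_{ji}$ and its radius $L_{ij}$, and put $\eta_{ij}:=\big|\|q_{ij}-q_{ji}\|-L_{ij}\big|$. This is the distance from $q_{ij}$ to that sphere, so
$$0<\eta_{ij}\le3\sigma_i\le L_{ij}/\Lambda_j'.$$
It is also the distance from $q_{ji}$ to the sphere $\Gamma$ with center $q_{ij}$ and radius $L_{ij}$. Apply Lemma 4 at $j$ with this $\Gamma$ and with $q_0=q_{ji}$.

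Each edge $(i,j)$ of $T$ now has the following symmetric property:
$$\begin{aligned}\|q-q_{ji}\|&=L_{ij}\quad\text{for every state }q\ne q_{ij}\text{ of }i,\\ \|q-q_{ij}\|&=L_{ij}\quad\text{for every state }q\ne q_{ji}\text{ of }j.\end{aligned}\tag{8}$$
Put $\Delta_{ij}:=\|q_{ij}-q_{ji}\|^2-L_{ij}^2$, so that $|\Delta_{ij}|\ge\eta_{ij}L_{ij}>0$. When $j$ is the child, we have $3\sigma_i\le L_{ij}/\Lambda_j'$ and $\sigma_j\le\epsilon\Lambda_j'\eta_{ij}$. Hence
$$9\sigma_i\sigma_j\le3\epsilon|\Delta_{ij}|.\tag{9}$$

*Step 3: configurations.* For each $k\in T$ and each free state of $k$, define a configuration as follows. Sensor $k$ takes that state. Every other $i\in T$ takes the state $q_{ij}$, where $j$ is the next vertex on the path in $T$ from $i$ to $k$. Sensors outside $T$ stay at fixed positions. Let $\Omega$ be the set of these configurations.

Consider an edge $(i,j)$ of $T$, named so that $k$ lies on the side of $j$. Then $i$ is at $q_{ij}$ and $j$ is not at $q_{ji}$. By (8), this edge has length $L_{ij}$ in every configuration of $\Omega$.

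*Step 4: the total share.* Let $Z$ be given by Lemma 3. By compatibility, $\ell_{ij}(Z)=L_{ij}^2$ on the edges of $T$. Moreover, each $i\in T$ has a probability distribution $\pi_i$ on its states with mean $x_i$ and total variance $\mathrm{tr}_i(Z)$. Write $\mathbb E_i$ for expectation under $\pi_i$, so that $\mathbb E_i\|q-a\|^2=\mathrm{tr}_i(Z)+\|x_i-a\|^2$ for all $a$.

For an edge $(i,j)$ of $T$, expanding (1) gives
$$\ell_{ij}(Z)=\mathbb E_i\|q-q_{ji}\|^2+\mathbb E_j\|q-q_{ij}\|^2-\|q_{ij}-q_{ji}\|^2-2\gamma,$$
where $\gamma:=c_{ij}(Z)+(x_i-q_{ij})^T(x_j-q_{ji})$. By (8), the two expectations equal $L_{ij}^2+\Delta_{ij}\pi_i(q_{ij})$ and $L_{ij}^2+\Delta_{ij}\pi_j(q_{ji})$. Therefore
$$\pi_i(q_{ij})+\pi_j(q_{ji})-1=2\gamma/\Delta_{ij}.$$
From $M_{ij}(Z)\succeq0$ and the Cauchy–Schwarz inequality,
$$|\gamma|\le\big(\mathbb E_i\|q-q_{ij}\|^2\big)^{1/2}\big(\mathbb E_j\|q-q_{ji}\|^2\big)^{1/2}\le9\sigma_i\sigma_j.$$
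Together with (9), this shows that $\pi_i(q_{ij})+\pi_j(q_{ji})\ge1-6\epsilon$.

Let $\theta_i$ be the mass that $\pi_i$ gives to the free states. The distributions have total mass $|T|$, and $T$ has $|T|-1$ edges. Hence
$$\sum_{i\in T}\theta_i\le|T|-(|T|-1)(1-6\epsilon)\le1+6m\epsilon.\tag{10}$$

*Step 5: the individual shares.* Let $\epsilon\to0$ along a sequence for which each $\pi_i$ converges as a vector indexed by $0,\dots,d+1$. Inequality (6) compares a squared distance with a variance, so it is preserved by $\Psi_i^{-1}$. By Lemma 4(a), we obtain in the limit a distribution on $\{0,e_1,-e_1\}$. Its mass away from the origin is $\bar\theta_i:=\lim\theta_i$, and its mean $\bar x$ and variance $v$ satisfy $\|\bar x-b_k\|^2\le C_iv$ for each free index $k$.

If $i$ has two free indices, then $v\le\bar\theta_i$, and one of $\pm e_1$ is at distance at least 1 from $\bar x$. Thus $\bar\theta_i\ge1/C_i$. If $i$ has one free index, the inequality reads $(1-\bar\theta_i)^2\le C_i\bar\theta_i(1-\bar\theta_i)$. Thus $\bar\theta_i\ge1/(C_i+1)$.

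In all cases $\bar\theta_i\ge w_{\deg_Ti}(C_i)$. Since $\sum_{i\in T}\bar\theta_i\le1$ by (10), this proves (3). ∎

## 5 The best common factor

For $d\ge2$, Theorems 2 and 3 show that there is a least $c$ for which $(c,\dots,c)$ is attainable on $G$. Denote it by $C^*(G)$. Let $t(G)$ be the largest number of vertices in a subtree of $G$ with maximum degree at most $d+2$.

**Corollary 1.** *Let $d\ge2$.*

**(a)** $\frac d{d+1}\,t(G)-1\le C^*(G)\le t(G)$.

**(b)** *$C^*(G)=m$ if and only if $G$ has a spanning tree of maximum degree at most $d$. In that case, a vector $C$ is attainable on $G$ if and only if $\sum_i1/C_i\le1$.*

**(c)** *If $G$ is a star with at least $d+2$ leaves, then $C^*(G)=d+2$.*

*Proof.* (a) The upper bound follows from $w_k(c)\le1/c$. A tree with $t$ vertices has degree sum $2t-2$, so at most $t/(d+1)$ of its vertices have degree $d+2$. Each of the others contributes at least $1/(c+1)$ to (3). This gives the lower bound.

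(b) For such a spanning tree, (3) reads $\sum_i1/C_i\le1$, which implies all the other inequalities in (3). If there is no such tree, then each subtree omits a vertex or has a vertex of degree greater than $d$. The finitely many inequalities in (3) are then strict at $c=m$, so $C^*(G)<m$.

(c) The subtree with $d+2$ edges contributes $(d+2)/c$. Every smaller subtree has at most $d+2$ vertices. ∎

In the plane, (b) says that $C^*(G)=m$ if and only if $G$ has a Hamiltonian path. Deciding this equality is therefore NP-complete [5]. The bound in (c) is in the spirit of the classical Minkowski–Radon bound on the asymmetry of a convex body [8], applied to the variables $(x_i,y_{ii})\in\mathbb R^{d+1}$ of the center of the star.

The factor $m$ can be obtained on any graph from a single convex program. Indeed, the proof of Lemma 1 with $I=\emptyset$ shows that any maximizer of $\sum_i\ln\mathrm{tr}_i(Z)$ over $\mathcal S$ satisfies
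$$\sum_{i=1}^m\frac{\|x_i-p_i\|^2}{\mathrm{tr}_i(Z)}\le m\qquad\text{for all consistent }P.$$

We can now compare the analytic center with the optimum. The reciprocals of its factors $\nu/(1+\deg i)$ sum to one. So, on the graphs in (b), none of these factors can be lowered without raising another. They can, however, be very uneven. On a clique with one pendant vertex, the exact factor at that vertex is $(m^2-2m+4)/2$, whereas $C^*(G)=m$. On a large star it is $(3m-2)/2$ at each leaf, whereas $C^*(G)=d+2$.

We close this section by showing that the line behaves differently.

**Proposition 1.** *If $d=1$, then $(1,\dots,1)$ is attainable on every graph.*

*Proof.* Let $a_i$ and $b_i$ be the infimum and supremum of $p_i$ over the consistent configurations, so that $a_i=b_i$ for anchors. Put $x_i=(a_i+b_i)/2$ and $\mathrm{tr}_i=(b_i-a_i)^2/4$. Then (2) holds with $C_i=1$. It remains to choose the $c_{ij}$ so that $Z\in\mathcal S$.

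Fix $(i,j)\in\mathcal A$, and let $\alpha=\max\{0,d_{ij}^2-\rho_{ij}\}^{1/2}$ and $\beta=(d_{ij}^2+\rho_{ij})^{1/2}$. As $c_{ij}$ varies subject to $c_{ij}^2\le\mathrm{tr}_i\mathrm{tr}_j$, the value (1) ranges over the interval with endpoints
$$\ell^-=\tfrac12\big((a_i-a_j)^2+(b_i-b_j)^2\big),\qquad\ell^+=\tfrac12\big((b_i-a_j)^2+(b_j-a_i)^2\big).$$
This is a single point if $j$ is an anchor. It suffices to show that $\ell^-\le\beta^2$ and $\ell^+\ge\alpha^2$.

Every consistent $P$ has $\alpha\le|p_i-p_j|\le\beta$. Hence $|a_i-a_j|\le\beta$ and $|b_i-b_j|\le\beta$, which gives $\ell^-\le\beta^2$. If $p_i-p_j\ge\alpha$ for all consistent $P$, or $p_j-p_i\ge\alpha$ for all of them, then $\ell^+\ge(x_i-x_j)^2\ge\alpha^2$. Otherwise each of these two inequalities holds for some consistent $P$. Then $b_i-a_j\ge\alpha$ and $b_j-a_i\ge\alpha$, and again $\ell^+\ge\alpha^2$. ∎

## 6 Trace bounds on unit-disk networks: failure with exact distances

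Theorem 3 leaves open whether a factor independent of $m$ could hold for networks of a more ordinary shape. We rule this out for planar unit-disk networks, together with any size-independent error bound that tends to zero with the trace.

The network is a slightly slack rope with $k$ switches attached. Throwing a switch moves one sensor by a fixed amount and uses half of the slack. The accounting is done by an equilibrium stress, as in the theory of cable frameworks [3]. In this section we also allow $\rho=0$ in the definition of $\mathcal S$.

**Theorem 4.** *For each $k\ge10$ there are a planar network with $m=3k+1$ sensors, distances $d_{ij}$, and configurations $P^1,\dots,P^k$ with the following properties.*

**(a)** *In each $P^j$, all the distances are exact and any two points are more than $0.2$ apart. A sensor is adjacent to exactly the other points within the radio range $1.05$, and it has at most four neighbors.*

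**(b)** *For all sufficiently small $\rho\ge0$ and every $Z\in\mathcal S$, there are a sensor $i$ and an index $j$ such that*
$$\mathrm{tr}_i(Z)\le0.1/k\qquad\text{and}\qquad\|x_i-p_i^j\|\ge0.15.$$

*Proof.* Put
$$o_j=(0.96j,\ 0.14(-1)^j),\qquad u_j=o_{j+1}-o_j,\qquad v_j=(0,(-1)^j).$$
The $u_j$ are unit vectors, and $u_{j-1}-u_j=0.56\,v_j$. Let $\epsilon>0$ be small.

The rope is a path with edges of length 1. It starts at an anchor $r_0$ placed at $o_0$, passes through sensors $r_1,\dots,r_{k+1}$, and ends at an anchor placed at $\bar o:=o_k+(2-2.24\epsilon)u_k$.

For $j=1,\dots,k$, switch $j$ has anchors at $o_j+v_j+0.4e_1$ and $o_j+v_j+0.8e_1$, and two sensors $f_j$ and $g_j$. In state $s\in\{-1,1\}$, these sensors are at
$$o_j+v_j+s\epsilon v_j\qquad\text{and}\qquad o_j+v_j+0.6e_1+0.1sv_j,$$
respectively. Join $f_j$ and $g_j$ to each other and to both anchors, using the resulting distances, which do not depend on $s$. Join $f_j$ to $r_j$ by an edge of length $1-\epsilon$.

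Suppose that the sensors are placed with $x_{f_j}=o_j+v_j+(2t_j-1)\epsilon v_j$ for some numbers $t_j$. Because $u_{j-1}-u_j=0.56v_j$, the positions of the rope sensors cancel in the following sum, and
$$\begin{aligned}&\sum_{j=0}^{k-1}\big[u_j^T(x_{r_{j+1}}-x_{r_j})-1\big]+\big[u_k^T(\bar o-x_{r_k})-2\big]\\&\qquad+0.56\sum_{j=1}^k\big[v_j^T(x_{f_j}-x_{r_j})-(1-\epsilon)\big]\ =\ 1.12\,\epsilon\Big(\sum_{j=1}^kt_j-2\Big).\end{aligned}\tag{11}$$

(a) To define $P^j$, put switch $j$ in state $1$ and all others in state $-1$, so that $\sum_it_i=1$. Determine the positions of $r_1,\dots,r_k$ in turn, each from its distances to $r_{i-1}$ and $f_i$. Since $u_{i-1}$ and $v_i$ are independent, the implicit function theorem gives solutions $x_{r_i}=o_i+O(\epsilon)$, with constants depending on $k$.

In each bracket of the two sums on the left of (11), the edge has its exact length and points within $O(\epsilon)$ of the unit vector multiplying it. These brackets are therefore $O(\epsilon^2)$. The vector $\bar o-x_{r_k}$ likewise points within $O(\epsilon)$ of $u_k$, so (11) gives
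$$\|\bar o-x_{r_k}\|=2-1.12\epsilon+O(\epsilon^2)<2.$$
Thus $r_{k+1}$ can be placed at distance 1 from both $x_{r_k}$ and $\bar o$. Its position tends to $o_{k+1}$ as $\epsilon\to0$.

We check the remaining claims in the limit $\epsilon=0$. All edges then have length at most 1, and the least distance between two points is $\sqrt{0.05}>0.2$. The sensor $r_j$ is at distance at least $\sqrt{1.16}>1.05$ from each point of switch $j$ other than $f_j$. Any other nonadjacent pair containing a sensor is separated by at least $1.12$ horizontally or $1.18$ vertically. So (a) holds for all small $\epsilon$, and we fix such an $\epsilon$.

(b) First let $\rho=0$ and $Z\in\mathcal S$. The two anchors of switch $j$ force
$$x_{f_j}=o_j+v_j+\phi v_j,\qquad x_{g_j}=o_j+v_j+0.6e_1+\psi v_j,$$
with $\phi^2+\mathrm{tr}_{f_j}=\epsilon^2$ and $\psi^2+\mathrm{tr}_{g_j}=0.01$. The edge $(f_j,g_j)$ then gives
$$0.1\epsilon=\phi\psi+c_{f_jg_j}\le\phi\psi+\sqrt{\mathrm{tr}_{f_j}\mathrm{tr}_{g_j}}\le0.1\epsilon.$$
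The last step is the Cauchy–Schwarz inequality, which must therefore be tight. Hence $\phi/\epsilon=\psi/0.1=2t_j-1$ for some $t_j\in[0,1]$. It follows that
$$\mathrm{tr}_{g_j}(Z)=0.04\,t_j(1-t_j),\qquad\|x_{g_j}-p^j_{g_j}\|=0.2\,(1-t_j).$$

By (1), the positions in $Z$ do not stretch any edge beyond its prescribed length. So every bracket in (11) is nonpositive, and $\sum_jt_j\le2$. Choose $j$ with $t_j\le2/k$. Then $g_j$ has trace at most $0.08/k$ and lies at distance at least $0.16$ from its position in $P^j$.

Finally, the sets $\mathcal S$ are uniformly bounded for small $\rho$, and cluster points of solutions as $\rho\to0$ are solutions for $\rho=0$. The weaker inequalities in (b) therefore hold for all small $\rho$. ∎

The $k$ configurations produce identical data, so no method can tell which one is true. In the simulations of [12], a sensor is accepted as accurate whenever its trace is at most $0.01$ times the square of its mean measured distance; see [12, (39)]. For $g_j$ this threshold exceeds $0.001$. Thus, with 301 sensors and small tolerances, whichever solution is returned, there is a true configuration in which an accepted sensor is misplaced by at least a seventh of the radio range.

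## 7 Extensions and open questions

The lower bounds in Theorems 3 and 4 concern every point of $\mathcal S$. They therefore hold for any tighter relaxation, such as the full SDP relaxation with the same tolerances. The proof of Lemma 1 also applies to that relaxation without change. So, for $d\ge2$ and graphs with a spanning tree of maximum degree at most $d$, the full SDP relaxation attains exactly the vectors with $\sum_i1/C_i\le1$. The proof of Theorem 2 does not carry over, since it uses the fact that each constraint couples at most two sensors. What replaces (3) for the full SDP relaxation on other graphs?

Theorem 2 is an existence result. Can a solution attaining $C^*(G)$ be computed by a distributed method like that of [12]? The instances in Theorem 3 use positive tolerances that depend on the construction. Does (3) remain necessary if distances are exact and $\rho=0$?
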